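\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\Str}{\mathcal{S}_{\mathrm{tr}}}
\newcommand{\Scal}{\mathcal{S}_{\mathrm{cal}}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\cmc}{\textnormal{\texttt{cmc}}}
\newcommand{\AvgCov}{\textnormal{\texttt{AvgCov}}}

\title{A leave-one-out proof for conformalized matrix completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
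Conformalized matrix completion (\cmc), due to Gui, Barber and Ma, attaches an
interval to each missing entry of an arbitrary matrix. Their main theorem says that
the expected fraction of missing entries covered is at least $1-\alpha-\EE[\Delta]$,
where $\Delta$ measures the error in the estimated sampling probabilities. Earlier
proofs find the conditional distribution of a test location within an augmented
calibration set, and then compare several weighted quantiles. We prove the same
theorem without either step. On every sample, \cmc{} passes a leave-one-out check on
its own calibration set, as one sees by looking at the smallest leave-one-out
threshold. Inverse probability weighting, applied to one entry at a time, turns this
fact into the coverage guarantee. The proof takes about a page and uses no outside
results.
\end{abstract}

\section{Introduction}
An imputed matrix is more useful when its entries come with error bars. These can be
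derived from a low-rank model with Gaussian noise \citep{chen2019}, but they are then
only as reliable as the model. \citet{gui2023} showed that no model for the matrix is
needed. Their method, \cmc, calibrates any completion algorithm on held-out entries,
which are weighted by their estimated odds of being missing. Their Theorem~3.2 bounds
the resulting loss of coverage by the error in these weights.

The only probabilistic assumption in that theorem is that entries are observed
independently. Its proof, however, conditions on a random set that couples all the
calibration entries to a test entry, and then recovers a weighted form of
exchangeability. This raises the question:
\begin{center}
\emph{can the coverage guarantee be read off directly from independence,\\
one entry at a time?}
\end{center}

\subsection{Conformal prediction and weighted exchangeability}
Conformal prediction \citep{vovk2005} gives finite-sample coverage for exchangeable
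data. \citet{tibshirani2019} extend it to distribution shift by conditioning on the
unordered data and computing the probability that each point is the test point.
\citet{gui2023} carry out this computation for matrix completion, and the same route
is taken by \citet{liang2024} for groups of entries and by \citet{yuan2026} for robust
principal component analysis. \citet{barber2025} give a general theorem for arguments
that condition on partial information. \citet{luo2026} develops it for sampling
designs on a finite population, in the most compact earlier treatment of this setting
that we know. We compare these arguments with ours in Section~\ref{sec:discussion}.

\subsection{Main contributions}
The method and the theorem belong to \citet{gui2023}. We contribute a simpler proof,
in two steps:
\begin{enumerate}[leftmargin=*, topsep=0pt]
\item We observe that the weighted leave-one-out coverage of \cmc{} on its calibration
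set is always at least $1-\alpha$. This takes one use of the definition of the
threshold.
\item We deduce the theorem, with the same $\Delta$ and no added assumptions, by moving
a single entry between the missing set and the calibration set and using linearity of
expectation.
\end{enumerate}

\section{Problem setup}
Let $\bM$ be a fixed real $d_1\times d_2$ matrix. We denote locations in
$[d_1]\times[d_2]$ by single letters $e,f$. Each location $e$ is observed with
probability $p_e\in(0,1]$, independently of the others, and $\calS$ is the set of
observed locations. Intervals $\widehat C(e)$ for the missing entries are judged by
\[
\AvgCov=\frac{1}{|\calS^c|}\sum_{e\in\calS^c}\ind\{M_e\in\widehat C(e)\},
\]
with $\AvgCov=1$ if $\calS^c=\varnothing$. The target level is $1-\alpha$, where
$\alpha\in(0,1)$.

\textbf{Notation.} The odds that $e$ is missing are $h_e=(1-p_e)/p_e$. An estimate
$\widehat p_e\in(0,1]$ gives estimated odds $\hh_e=(1-\widehat p_e)/\widehat p_e$. For
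a set $A$ of locations, we write $h(A)=\sum_{e\in A}h_e$ and
$\hh(A)=\sum_{e\in A}\hh_e$.

\section{Conformalized matrix completion via leave-one-out}
Algorithm~\ref{alg:cmc} restates the method of \citet{gui2023}. They define $\hq$ as
the $(1-\alpha)$-quantile of the distribution with mass proportional to $\hh_f$ at each
calibration residual $R_f$, and to $\max_{f\in\calS^c}\hh_f$ at $+\infty$.
Condition~\eqref{eq:threshold} is this definition with the denominator cleared.

\begin{algorithm}[ht]
\caption{\cmc{} \citep{gui2023}}\label{alg:cmc}
\begin{algorithmic}[1]
\State \textbf{Input}: level $1-\alpha$; splitting probability $q\in(0,1)$; entries
$\bM_\calS$.
\State Independently assign each $e\in\calS$ to $\Str$ with probability $q$, and
otherwise to $\Scal$.
\State From $\Str$ and $\bM_{\Str}$, fit predictions $\widehat M_e$, scales
$\widehat s_e>0$, and probabilities $\widehat p_e$ for all $e$. Write
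$R_e=|M_e-\widehat M_e|/\widehat s_e$.
\State Let $\hq$ be the smallest $t\in[0,\infty)$ such that
\begin{equation}\label{eq:threshold}
\hh\big(\{f\in\Scal:R_f\le t\}\big)\ \ge\
(1-\alpha)\Big(\hh(\Scal)+\max_{f\in\calS^c}\hh_f\Big),
\end{equation}
or $\hq=+\infty$ if there is no such $t$.
\State \textbf{Output}: $\widehat C(e)=\widehat M_e\pm\hq\cdot\widehat s_e$ for
$e\in\calS^c$, so that $M_e$ is covered exactly when $R_e\le\hq$.
\end{algorithmic}
\end{algorithm}

\subsection{Leave-one-out coverage}
For $e\notin\Str$, let $\hq_{-e}$ be the threshold that the algorithm would return if
$e$ were missing. That is, we use~\eqref{eq:threshold} with $\Scal\setminus\{e\}$ and
$\calS^c\cup\{e\}$ in place of $\Scal$ and $\calS^c$. The training set is untouched, so
the residuals and estimated odds do not change. If $e$ really is missing, then
$\hq_{-e}=\hq$. Define
\[
\calG=\{e\in\Scal:R_e\le\hq_{-e}\},
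\]
the set of calibration entries that would have been covered had they been missing.

\subsubsection{Intuition: equal weights}
Suppose that $\hh_e$ is a positive constant and $|\Scal|=n\geq1$. Put
$k=\lceil(1-\alpha)n\rceil$. For $e\in\Scal$, the threshold $\hq_{-e}$ is the $k$th
smallest of the other $n-1$ calibration residuals, or $+\infty$ if $k=n$. The $k$
entries with the smallest residuals therefore lie in $\calG$, and
$|\calG|\ge(1-\alpha)n$ however the sample was drawn.

\subsubsection{General weights}
With unequal weights, the same statement holds with mass in place of cardinality.

\begin{lemma}\label{lem:loo}
For every realization of the sample, $\hh(\calG)\ge(1-\alpha)\,\hh(\Scal)$.
\end{lemma}

The reason is that the smallest leave-one-out threshold already captures the required
mass, and every entry that it captures lies in $\calG$.

\subsection{Theoretical guarantee}
For a set $A$ of locations, the total variation distance between the estimated and the
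true weights on $A$ is
\begin{equation}\label{eq:Delta}
\Delta(A)=\frac12\sum_{e\in A}\left|\frac{\hh_e}{\hh(A)}-\frac{h_e}{h(A)}\right|.
\end{equation}
The estimation gap of \citet{gui2023} is $\Delta=\Delta(\Scal\cup\{e_*\})$, where $e_*$
is drawn uniformly from $\calS^c$.\footnote{Two conventions cover the cases that these
formulas leave undefined: $\Delta=0$ if $\calS^c=\varnothing$, and $\Delta(A)=1$ if
$h(A)=0$ or $\hh(A)=0$.}

\begin{theorem}[{\citealp[Theorem~3.2]{gui2023}}]\label{thm:main}
For any matrix $\bM$, and any fitting procedures for $\widehat M_e$, $\widehat s_e$ and
$\widehat p_e$ that see only $\Str$ and $\bM_{\Str}$, the intervals of
Algorithm~\ref{alg:cmc} satisfy
\[
\EE[\AvgCov]\ \ge\ 1-\alpha-\EE[\Delta].
\]
\end{theorem}

In particular, if $\hh$ is a positive multiple of $h$, as it is when sampling is known
to be uniform, then the expected coverage is at least $1-\alpha$.

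To pass from the lemma to the theorem, note that the event $R_e\le\hq_{-e}$ does not
depend on whether $e$ is missing or is used for calibration, and that the first of these
is $h_e/(1-q)$ times as likely as the second. In expectation, coverage of the missing
entries thus becomes $h$-weighted leave-one-out coverage of the calibration entries.
Lemma~\ref{lem:loo} controls the $\hh$-weighted version, and changing the weights costs
at most~\eqref{eq:Delta}. Both proofs are given in full in Appendix~\ref{app:proofs}.

\section{Discussion}\label{sec:discussion}
We have derived the guarantee for \cmc{} from one deterministic inequality and one
identity for a single entry. Ties and infinite thresholds are allowed throughout.

It is useful to list the steps of earlier proofs that are no longer needed.
\citet{gui2023} first find the distribution of $e_*$ given $\Str$ and
$\Scal\cup\{e_*\}$, by conditioning on $|\calS|$ and summing over calibration sets. They
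then apply the theory of \citet{tibshirani2019} to an oracle quantile at the random level
$1-\alpha-\Delta$. Finally, they connect that quantile to $\hq$ through three
comparisons, which change the normalization, the atom at $+\infty$, and the weights.
Theorem~2 of \citet{barber2025} and Theorem~3 of \citet{luo2026} package part of this
work. To apply either one here, one must still identify the conditional distribution and
compare the threshold~\eqref{eq:threshold} with a quantile on $\Scal\cup\{e_*\}$. Our
proof has no conditional distribution for the test location, no oracle quantile, and no
lemma on comparing quantiles. The only thresholds in it are outputs of the algorithm,
and $e_*$ appears only because the definition of $\Delta$ mentions it.

The ingredients have well-known precedents. Identity~\eqref{eq:ipw} below is inverse
probability weighting \citep{horvitz1952}, in the form of a Bernoulli analogue of the
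formula of \citet{mecke1967}. Its closest relative in this literature is the exchange
identity of \citet[Lemma~S1]{luo2026}. It rests on the same ratio of probabilities as
weighted exchangeability, but uses that ratio without normalizing it into a conditional
distribution. Expressing an expected error as a leave-one-out error goes back to
\citet{luntz1969}, and \citet[Lemma~3.1]{bai2026} characterize risk control for
exchangeable data in this way. Lemma~\ref{lem:loo} is a leave-one-out form of the
deterministic inequality behind weighted $p$-values \citep{harrison2012} and the bound on
``strange'' points in \citet{barber2023}. What we add is the combination, which yields
Theorem~\ref{thm:main} directly.

The argument also applies to the other two versions of \cmc{} in \citet{gui2023}; see
Appendix~\ref{app:ext}. It does rely on independent sampling, whereas the frameworks of
\citet{barber2025} and \citet{luo2026} accommodate dependent designs. It would be
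interesting to know which of those designs admit an equally direct proof.

\appendix

\section{Proofs}\label{app:proofs}
Section~\ref{app:loo} proves Lemma~\ref{lem:loo}, and Section~\ref{app:main} proves
Theorem~\ref{thm:main}. If the fitting procedures are randomized, we fix their random
seed throughout. All residuals $R_e$ and estimated odds $\hh_e$ are then functions of
$\Str$.

\subsection{Proof of Lemma~\ref{lem:loo}}\label{app:loo}
If $\calG=\Scal$, there is nothing to prove. Otherwise, choose $e\in\Scal$ with the
smallest $\hq_{-e}$, which is finite because $\calG\ne\Scal$. Any $f\in\Scal$ with
$R_f\le\hq_{-e}$ also has $R_f\le\hq_{-f}$, and so lies in $\calG$. Combining this with
the definition of $\hq_{-e}$ gives
\begin{align*}
\hh(\calG)
&\ \ge\ \hh\big(\{f\in\Scal\setminus\{e\}:R_f\le\hq_{-e}\}\big)\\
&\ \ge\ (1-\alpha)\Big(\hh(\Scal\setminus\{e\})+\max_{f\in\calS^c\cup\{e\}}\hh_f\Big)
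\ \ge\ (1-\alpha)\,\hh(\Scal). \tag*{$\square$}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
For $e\notin\Str$, define
\[
X_e=\frac{\ind\{R_e\le\hq_{-e}\}-(1-\alpha)+\Delta(\Scal\cup\{e\})}{|\calS^c\cup\{e\}|}.
\]
With all other locations held fixed, $X_e$ takes the same value whether $e\in\calS^c$ or
$e\in\Scal$. By independence, these two cases have probabilities $1-p_e$ and $(1-q)p_e$,
whose ratio is $h_e/(1-q)$. Averaging over the other locations and summing over $e$, we
obtain
\begin{equation}\label{eq:ipw}
\EE\Big[\sum_{e\in\calS^c}X_e\Big]=\frac{1}{1-q}\,\EE\Big[\sum_{e\in\Scal}h_eX_e\Big].
\end{equation}

Since $\hq_{-e}=\hq$ for $e\in\calS^c$, and $e_*$ is uniform on $\calS^c$, the left side
of~\eqref{eq:ipw} equals
\[
\EE\big[(\AvgCov-(1-\alpha)+\Delta)\,\ind\{\calS^c\ne\varnothing\}\big]
\ \le\ \EE[\AvgCov]-(1-\alpha)+\EE[\Delta],
\]
where the inequality holds because $\AvgCov=1$ when $\calS^c=\varnothing$.

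It remains to see that the sum on the right side of~\eqref{eq:ipw},
\[
\sum_{e\in\Scal}h_eX_e
=\frac{h(\calG)-\big(1-\alpha-\Delta(\Scal)\big)\,h(\Scal)}{|\calS^c|+1},
\]
is always nonnegative. This is clear if $\Delta(\Scal)=1$. Otherwise $h(\Scal)$ and
$\hh(\Scal)$ are positive, and
\[
\frac{h(\calG)}{h(\Scal)}\ \ge\ \frac{\hh(\calG)}{\hh(\Scal)}-\Delta(\Scal)
\ \ge\ 1-\alpha-\Delta(\Scal).
\]
The first inequality holds because the differences in~\eqref{eq:Delta} sum to zero, so
their sum over any subset is at most half the sum of their absolute values. The second is
Lemma~\ref{lem:loo}. \hfill$\square$

\section{Extensions}\label{app:ext}
Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Exact split version}
Algorithm~3 of \citet{gui2023} gives each missing entry $e$ its own threshold, using
$\hh_e$ in place of the maximum in~\eqref{eq:threshold}. Define $\hq_{-e}$ as the
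threshold that $e$ would receive if it were missing. The last inequality in
Section~\ref{app:loo} becomes an equality, and a missing entry is still covered exactly
when $R_e\le\hq_{-e}$. The bound of Theorem~\ref{thm:main} follows as before.

\subsection{Full conformal version}
Algorithm~2 of \citet{gui2023}, whose guarantee is stated there without proof, does not
split the data. It refits the estimates after adding a candidate value at the missing
location. We take the version in which the probabilities $\widehat p_f$ are also refitted
on the augmented data, and the candidate values include the true entries.

For any location $e$, compute all residuals and estimated odds from
$\bM_{\calS\cup\{e\}}$, and let $\hq_{-e}$ be the smallest $t\ge0$ with
\[
\hh\big(\{f\in\calS\setminus\{e\}:R_f\le t\}\big)\ge(1-\alpha)\,\hh(\calS\cup\{e\}),
\]
or $+\infty$ if there is none. A missing entry $e$ is covered exactly when
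$R_e\le\hq_{-e}$. Define $X_e$ from the same fit, with $\calS$ in place of $\Scal$. Then
$X_e$ does not depend on whether $e$ is observed, and all $e\in\calS$ share the single fit
computed from $\bM_\calS$. Both proofs in Appendix~\ref{app:proofs} therefore apply with
$\Scal=\calS$ and $q=0$. They give $\EE[\AvgCov]\ge1-\alpha-\EE[\Delta]$, where now
$\Delta=\Delta(\calS\cup\{e_*\})$.

\end{document}
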